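# Perceptual Filtering of Smooth Signals: The Cost of Temporal Consistency Is a Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A restored signal has perfect perceptual quality if it is distributed like the clean signal. When the whole recording is available, this requirement at most doubles the mean squared error (MSE). We study what it costs online, in steady state, and show that for smooth signals no constant factor suffices. Consider a possibly nonlinear, non-Gaussian signal whose $n$-th derivative is driven by white noise, $n\ge2$, observed at noise level $\sigma$. The optimal filter has MSE $O(\sigma^{2-1/n})$, whereas every online perceptual filter has MSE at least $c\,\sigma^{2/n}$. We then find the sharp law: to first order, the best perceptual filter reproduces the signal with an explicit delay. We prove this for a broad class of differentiable Gaussian signals and for a class of nonlinear Langevin systems. For stationary Gaussian signals we also give an exact formula at every noise level and latency, and locate a phase transition at the threshold of differentiability. Finally, we show that in real-time compression of these signals with perfect perceptual quality, the MSE cannot decay faster than the inverse square of the rate.

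## 1 Introduction

Live video enhancement, speech denoising and tracking displays must produce each output sample before the next measurement arrives. Their outputs should be accurate, and they should also move as real signals do. The second requirement is formalized as *perfect perceptual quality*: the output process has the law of the clean process. In offline restoration its price is modest, since Blau and Michaeli [1] showed that it never exceeds a factor of two in MSE.

Freirich, Michaeli and Meir [4] initiated the online theory. They observed that a causal perceptual filter is bound by its own past, so it may be unable to correct an error that it has already detected. They asked for the precise cost of this constraint. For Gauss–Markov models on a finite horizon, they proved that a linear filter is optimal, solved a restricted class of filters in closed form, and measured the cost numerically. This leaves a basic question open:

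> *Given an accurate sensor and a long run, does online perceptual restoration stay within a constant factor of the optimal MSE? If not, what replaces the factor of two?*

In this paper we answer this question in continuous time. The constant-factor bound fails for a very general class of smooth signals, and even the rate of convergence changes (Theorems 1 and 2). It is replaced by the law
$$
\text{optimal root-mean-square error}\;\approx\;(\tau-L)_+\times\text{root-mean-square speed of the signal}. \tag{1}
$$
Here $L$ is the permitted latency, and $\tau$ is an explicit delay determined by the signal and the sensor. We prove (1) for Gaussian signals (Theorem 4), starting from an exact formula (Theorem 3), and for nonlinear Langevin systems in any dimension (Theorem 6). The same mechanism limits real-time compression (Theorem 5). All lower bounds allow nonlinear, randomized filters with unlimited memory.

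**Related work.** The static tradeoff was introduced in [1] and solved for the MSE and the Wasserstein distance in [3]. For its extension to compression see [2] and the survey [7]. The factor of two is known to fail in short sequential examples, such as the two-step example of [4] and the "error permanence" found by Salehkalaibar et al. [5]. Stavrou and He [6] study sequential compression of a scalar first-order Gauss–Markov source under a conditional perception criterion. Our problem is an instance of causal optimal transport [8]. The explicit Gaussian formulas in that field, such as [9], concern the smaller class of bicausal couplings. To our knowledge, neither the change of rate nor the law (1) has appeared before.

Several of our tools are classical: Nelson's mean forward derivative [10], Bode's relation between attenuation and phase lag [11], and duality in Hardy spaces [12]. Driving a copy of the model with the innovation process is the idea of the perceptual Kalman filter of [4]. Comparison with a Kalman-type observer is standard in small-noise filtering [17].

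## 2 Preliminaries: The factor-two bound

For a random vector $z$ we write $\|z\|=(\mathbb E|z|^2)^{1/2}$. Suppose that $\hat x$ is drawn from the posterior of $x$ given a measurement $y$. Then $\hat x$ has the law of $x$, and
$$
\|x-\hat x\|^2=2\,\|x-\mathbb E[x|y]\|^2 .
$$
This is the bound of [1]. Applied to an entire trajectory, it gives a perceptual estimator that is not causal. Applied to each time separately, it gives a causal estimator that is not temporally consistent. Any loss beyond a factor of two is therefore caused by requiring causality and temporal consistency together.

## 3 Problem formulation

The signal $(x_t)_{t\in\mathbb R}$ is a stationary, square-integrable process in $\mathbb R^d$ with continuous paths. A *sensor* is a continuous process $y$ whose increments are jointly stationary with $x$. Let $\mathcal X_t$ and $\mathcal Y_t$ be the $\sigma$-fields generated up to time $t$ by $x$ and by the increments of $y$. Sensors do not anticipate: $\mathcal Y_t$ is conditionally independent of $x$ given $\mathcal X_t$. Unless stated otherwise, the sensor is
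$$
dy_t=x_t\,dt+\sigma\,dB_t, \tag{2}
$$
where $B$ is a standard Brownian motion independent of $x$.

**The optimal filter.** Without a perceptual constraint, the least MSE is $D^*=\|x_0-\mathbb E[x_0|\mathcal Y_0]\|^2$. If $x$ has $k$ mean-square derivatives, we also write
$$
D_k^*=\|x^{(k)}_0-\mathbb E[x^{(k)}_0|\mathcal Y_0]\|^2 .
$$

**Perceptual filters.** A perceptual filter with latency $L\ge0$ is a continuous process $(\hat x_t)_{t\ge0}$ that satisfies two constraints.

- *Causality:* for every $t$, the path $(\hat x_s)_{s\le t}$ is conditionally independent of $(x,y)$ given $\mathcal Y_{t+L}$.
- *Perfect perceptual quality:* $(\hat x_t)_{t\ge0}$ has the law of $(x_t)_{t\ge0}$.

We study
$$
D(L)=\inf_{\hat x}\ \liminf_{T\to\infty}\frac1T\int_0^T\|x_t-\hat x_t\|^2\,dt .
$$
Distortion is measured on the displayed signal $x$. In a state-space model its derivatives are latent coordinates, and, unlike in [4], they are not included in the cost.

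We call a filter *stationary* if it is defined on $\mathbb R$ and is jointly stationary with $x$ and the increments of $y$. Every filter can be replaced by a stationary one with the same cost (App. A). Delaying a stationary filter by $L$ removes its latency. Hence, for differentiable signals,
$$
\sqrt{D(L)}\ \ge\ \sqrt{D(0)}-L\|\dot x\| . \tag{3}
$$

The following nonstationary example shows the mechanism behind our results.

**Example 1.** Consider the constant-velocity tracking model $\dot x=v=\sqrt q\,W$, where $W$ is a Brownian motion and $x_0=0$. Under (2), the Kalman filter has bounded MSE, and its velocity MSE tends to some $p>0$. Let $\hat x$ be any perceptual filter with $L=0$, let $\hat v$ be its velocity, and put $e=x-\hat x$. By causality, $\int e\,dv$ has mean zero. By the perceptual constraint, $\mathbb Ev_s^2=\mathbb E\hat v_s^2$. Therefore
$$
\mathbb E[e_tv_t]=\int_0^t\mathbb E[v_s(v_s-\hat v_s)]\,ds=\frac12\int_0^t\|v_s-\hat v_s\|^2ds\ \ge\ (1-o(1))\frac{pt}2 .
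$$
Since $\|v_t\|^2=qt$, Cauchy–Schwarz gives $\|e_t\|^2\ge(1-o(1))\,p^2t/(4q)$. Every perceptual tracker trails its target, and its MSE diverges.

## 4 The cost of temporal consistency

### 4.1 A distribution-free bound

Let $\psi_t$ be a stationary, square-integrable functional of the past of $x$. Its *mean forward derivative* $\mathcal L\psi$, when it exists, is a process of the same kind such that
$$
\mathbb E[\psi_{t+h}-\psi_t\,|\,\mathcal X_t]=\mathbb E\Big[\int_t^{t+h}\mathcal L\psi_s\,ds\,\Big|\,\mathcal X_t\Big],\qquad h>0 .
$$
In a Markov model, $\mathcal L$ is the generator. It can usually be applied many times even when the paths are rough. Our first result says that the error of a perceptual filter controls the errors in its derivatives (see proof in App. B).

**Theorem 1.** *Suppose that $x$ has $k$ mean-square derivatives and that $\mathcal L^kx^{(k)}$ exists. For any sensor and any stationary perceptual filter with $L=0$, the error $e=x-\hat x$ satisfies*
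$$
D_k^*\ \le\ \|e^{(k)}\|^2\ =\ 2(-1)^k\,\mathbb E\big[\mathcal L^kx^{(k)}\cdot e\big]. \tag{4}
$$
*Consequently $(D_k^*)^2\le4\,\|\mathcal L^kx^{(k)}\|^2\,D(0)$.*

The highest derivative is much harder to estimate than the signal itself. This changes the rate of convergence.

**Theorem 2.** *Let $n\ge2$ be an integer, and suppose that $z=x^{(n-1)}$ satisfies $dz=\mathcal Lz\,dt+\sqrt q\,dW$, where $q>0$ and $W$ is an $(\mathcal X_t)$-Brownian motion. Suppose also that $\mathcal L^{n-1}z$ exists. Then there are $c,C>0$ such that, for all small $\sigma$,*
$$
D^*\le C\sigma^{2-1/n},\qquad D(0)\ge c\,\sigma^{2/n}.
$$
*In particular, $D(0)/D^*$ diverges at least as fast as $\sigma^{-(2-3/n)}$.*

The hypotheses hold for every stationary solution with finite moments of
$$
x^{(n)}=b(x,\dot x,\dots,x^{(n-1)})+\sqrt q\,\dot W,
$$
provided that $b$ is smooth and all its derivatives grow at most polynomially.

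### 4.2 An exact solution: Perceptual Wiener filters

Let $x$ now be a centered scalar Gaussian signal with spectral density $S$. We write $\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}f\,d\omega$, so that $\|x\|^2=\langle S\rangle$. We assume that $x$ is purely nondeterministic, that is, $\int|\log S|/(1+\omega^2)\,d\omega<\infty$.

For an even function $g\ge0$ and $\operatorname{Re}s>0$, put
$$
\mathcal Hg(s)=\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\omega^2}\,g(\omega)\,d\omega .
$$
This function is analytic, and its real part on the imaginary axis is $g$. Define
$$
a=\tfrac12\log(1+\sigma^2/S),\qquad h=\mathcal Ha,\qquad V=e^{-h}.
$$
Thus $V$ is the minimum-phase filter with $|V(i\omega)|^2=S/(S+\sigma^2)$. Let $\mathcal S$ be the set of analytic functions on $\operatorname{Re}s>0$ that are bounded by $1$ and real on the positive axis. Let $H^1$ be the Hardy space of this half-plane. Inside $\langle\cdot\rangle$, analytic functions are evaluated at $i\omega$.

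**Theorem 3.** *For every $\sigma>0$ and $L\ge0$,*
$$
D(L)=\min_{U\in\mathcal S}2\big\langle S\,(1-\operatorname{Re}(e^{i\omega L}UV))\big\rangle
=2\langle S\rangle-2\inf_{f\in H^1}\big\langle|e^{i\omega L}SV-f|\big\rangle. \tag{5}
$$
*An optimal filter passes $\dot y$ through $e^{sL}UV$, for a minimizing $U$, and adds independent Gaussian noise with spectral density $S(1-|U|^2)$.*

The proof is given in App. C. The choice $U=1$ drives the signal model with the current innovation, as the perceptual Kalman filter does. A nonconstant $U$ stores innovations for later use, which is the role of the unutilized information in [4].

To evaluate (5), define
$$
\tau=h(1)=\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+\sigma^2/S(\omega))}{1+\omega^2}\,d\omega . \tag{6}
$$
Call $S$ *almost decreasing* if it is bounded and, for some $C_0$, we have $S(\omega')\le C_0S(\omega)$ whenever $|\omega'|\ge|\omega|$. Examples include the Matérn spectra and all rational spectra without real zeros. We write $\asymp$ for equality up to constant factors.

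**Theorem 4.** *Let $S$ be almost decreasing, and let $\sigma\to0$.*

*(a) If $\|\dot x\|^2=\langle\omega^2S\rangle<\infty$, then $\tau\to0$, $D^*=o(\tau^2)$, and, uniformly in $L\ge0$,*
$$
\sqrt{D(L)}=(\tau-L)_+\,\|\dot x\|+o(\tau).
$$
*The zero-latency filter $\hat x=V\dot y$ is asymptotically optimal and satisfies $\|\hat x_t-x_{t-\tau}\|=o(\tau)$.*

*(b) If $S\asymp(1+\omega^2)^{-n}$ for a real $n>1/2$, then $D^*\asymp\sigma^{2-1/n}$ and*
$$
D(0)\asymp\begin{cases}\sigma^{2-1/n},&n<3/2,\\ \sigma^{4/3}\log(1/\sigma),&n=3/2,\\ \sigma^{2/n},&n>3/2.\end{cases}
$$
*If moreover $|\omega|^{2n}S(\omega)\to q$ as $|\omega|\to\infty$, then $\tau\sim(\sigma^2/q)^{1/(2n)}/\sin\frac{\pi}{2n}$.*

The proof is given in App. D. Part (b) shows that the exponents in Theorem 2 are optimal. It also shows that beyond $n=3/2$, additional smoothness makes perceptual filtering *harder*, although it makes ordinary filtering easier. By part (a), a perceptual filter for a differentiable signal needs latency at least $(1-o(1))\tau$ to come within any constant factor of $D^*$.

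The same argument applies to compression. A real-time encoder and decoder together form a filter for the noiseless sensor, for which $\mathcal Y_t=\mathcal X_t$. We measure its rate, in nats per unit time, by $\liminf_TT^{-1}I\big(x;(\hat x_t)_{0\le t\le T}\big)$.

**Theorem 5.** *Let $S$ be as in Theorem 4(a). As $R\to\infty$, every stationary perceptual filter for the noiseless sensor, with $L=0$ and rate at most $R$, satisfies*
$$
\|x-\hat x\|^2\ \ge\ (1-o(1))\,\frac{\|\dot x\|^2}{4R^2}.
$$

For comparison, when $S\asymp(1+\omega^2)^{-n}$, reverse water-filling gives an offline distortion of order $R^{-(2n-1)}$. Offline, perfect perceptual quality at most doubles it [2].

### 4.3 A nonlinear model: Langevin systems

We now prove (1) for non-Gaussian signals. Consider the stationary system in $\mathbb R^d$
$$
dx=v\,dt,\qquad dv=-(\nabla\Phi(x)+\gamma v)\,dt+\sqrt q\,dW,\qquad\gamma,q>0 . \tag{7}
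$$
We assume that $\nabla^2\Phi$ is Lipschitz and has norm at most $\Lambda$. The stationary density is proportional to $\exp(-\frac{2\gamma}q(\Phi(x)+\frac12|v|^2))$, and we assume that it is integrable with finite second moment. In particular, $\|v\|^2=dq/(2\gamma)$. For this model we put
$$
\beta=\sqrt q/\sigma,\qquad\alpha=\sqrt{\gamma^2+2\beta},\qquad\tau=\frac2{\alpha+\gamma}\sim(4\sigma^2/q)^{1/4}.
$$
Asymptotically, this is the delay of Theorem 4(b) with $n=2$.

**Theorem 6.** *As $\sigma\to0$, we have $D^*\sim dq\tau^3/2$ and, uniformly in $L\ge0$,*
$$
\sqrt{D(L)}\ \ge\ (\tau-L)_+\|v\|-O(\tau^2).
$$
*If in addition $\nabla^2\Phi\succeq\lambda I$ with $\lambda>0$ and $\gamma>\sqrt\Lambda-\sqrt\lambda$, then*
$$
\sqrt{D(L)}=(\tau-L)_+\|v\|+O(\tau^{3/2}).
$$
*In that case $D(0)/D^*\sim1/(\gamma\tau)$, whereas $D(\tau)=O(D^*)$.*

The leading constants do not depend on the potential. The upper bound is attained by the following filter.

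**Algorithm 1 (innovation-driven filter).**

1. Draw $(\hat x_0,\hat v_0)$ independently from the stationary law.
2. Compute the innovation $d\nu_t=(dy_t-x_t^*dt)/\sigma$, where $x_t^*$ is the conditional mean of $x_t$ given the observations on $[0,t]$.
3. Evolve $(\hat x,\hat v)$ by (7), with $\nu$ in place of $W$.
4. Output $\hat x_{t+\min(L,\tau)}$ as the estimate of $x_t$.

The proof is given in App. F. The additional assumption is a known contraction condition for (7), see [18]. We do not know whether the lower bound is attained without it.

## 5 Demonstration: Harmonic oscillator

For the damped oscillator, (5) can be solved in closed form. Take $d=1$ and $\Phi(x)=kx^2/2$ in (7), so that $S=q/|k-\omega^2+i\gamma\omega|^2$. Then
$$
V(s)=\frac{\beta}{s^2+\alpha_1s+\beta_1},\qquad\beta_1=\sqrt{k^2+\beta^2},\qquad\alpha_1=\sqrt{\gamma^2+2(\beta_1-k)} .
$$
Put $\tau_1=2/(\alpha_1+\gamma)$, $c=\beta/(\beta_1+k)$ and $Q(s)=c\,(1-\tau_1(s^2+k)/\gamma)$.

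Modulo $s^2-\gamma s+k$, both $V$ and $Q$ equal $c(1-\tau_1s)$. Hence $S(V-Q)$ has no poles in the right half-plane, and it belongs to $H^1$. If $\tau_1k\le\gamma$, then $Q(i\omega)\ge0$, so
$$
\operatorname{Re}\langle SVU\rangle=\operatorname{Re}\langle SQU\rangle\le\langle SQ\rangle=c\langle S\rangle,\qquad U\in\mathcal S,
$$
with equality at $U=1$. Here we used $\langle\omega^2S\rangle=k\langle S\rangle=q/(2\gamma)$. Thus, whenever $\tau_1k\le\gamma$,
$$
D(0)=\frac q{\gamma k}\Big(1-\frac\beta{\beta_1+k}\Big),\qquad D^*=\sigma^2(\alpha_1-\gamma).
$$
The table evaluates these formulas for $k=2$ and $\gamma=q=1$.

| $\sigma$ | Kalman MSE $D^*$ | Optimal perceptual MSE $D(0)$ | Ratio |
|---|---|---|---|
| $10^{-1}$ | $3.17\cdot10^{-2}$ | $9.01\cdot10^{-2}$ | 2.8 |
| $10^{-2}$ | $1.30\cdot10^{-3}$ | $9.90\cdot10^{-3}$ | 7.6 |
| $10^{-3}$ | $4.37\cdot10^{-5}$ | $9.99\cdot10^{-4}$ | 22.9 |
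| $10^{-4}$ | $1.40\cdot10^{-6}$ | $1.00\cdot10^{-4}$ | 71.2 |

# Supplementary Material

App. A lists the standard facts that we use and reduces the problem to stationary filters. App. B proves the distribution-free bounds. Apps. C–E treat Gaussian signals, and App. F treats Langevin systems. Constants $c,C$ may depend on the signal, but not on $\sigma$.

## A Background and reduction to stationary filters

Let $\xi_t=W_t+\int_0^tg_s\,ds$ on $[0,T]$, where $W$ is a Brownian motion of some filtration, $g$ is adapted, and $\mathbb E\int_0^T|g|^2<\infty$. We use the following facts.

**(F1)** Conditionally on the initial $\sigma$-field, the relative entropy of $\xi$ with respect to Wiener measure has mean at most $\frac12\mathbb E\int_0^T|g|^2$. This is Föllmer's bound, see [16].

**(F2)** Let $u_t=\mathbb E[g_t\,|\,\xi_s,\,s\le t]$. Then $\xi-\int u\,dt$ is a Brownian motion of the filtration of $\xi$. The relative entropy of $\xi$ with respect to Wiener measure equals $\frac12\mathbb E\int_0^T|u|^2$ [15, Ch. 7].

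**(F3)** For a scalar Gaussian signal, $D^*=\sigma^2\langle\log(1+S/\sigma^2)\rangle$ [14].

**(F4)** The Hilbert transform is an isometry of $L^2$ and is of weak type $(1,1)$. Under the pairing $\langle fg\rangle$, the dual of $L^1/H^1$ is $H^\infty$ [12].

**Lemma A.1.** *For every perceptual filter there is a stationary perceptual filter with the same latency and cost.*

*Proof.* Choose $T_j\to\infty$ along which the liminf in the cost is attained. Set $\hat x_t=\hat x_0$ for $t<0$, and shift $(x,dy,\hat x)$ by an independent time uniform on $[0,T_j]$. The law of $(x,dy)$ is unchanged. On each compact interval, the law of the shifted $\hat x$ converges in total variation to that of $x$.

The joint laws are therefore tight. Any limit is stationary and has the correct marginals. It has the same cost, because the squared error at time $0$ is uniformly integrable.

Causality is equivalent to the identities
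$$
\mathbb E\big[\varphi(\hat x)\,(\psi-\mathbb E[\psi|\mathcal Y_{t+L}])\big]=0 .
$$
Here $\varphi$ is bounded, continuous and depends on a compact interval ending at $t$, and $\psi$ is a bounded function of $(x,dy)$. For the shifted laws each identity holds up to $O(1/T_j)$. Since $(x,dy)$ has a fixed law, the second factor can be approximated in $L^1$ by bounded continuous functions, uniformly in $j$. The identities therefore pass to the limit. ∎

## B Distribution-free bounds (proofs of Thms. 1 and 2)

*Proof of Theorem 1.* Let $\varphi$ be a bounded function of $(\hat x_s)_{s\le0}$. By causality, $\mathbb E[\varphi|x,y]$ is $\mathcal Y_0$-measurable. Since the sensor does not anticipate, $\mathbb E[\varphi|x]$ is $\mathcal X_0$-measurable. Thus the past of $\hat x$ is conditionally independent of $x$ given $\mathcal X_0$.

The process $\hat x$ has $k$ mean-square derivatives, because it has the law of $x$. Let $f=e^{(j)}$ with $j<k$. It is a stationary functional of the pasts of $x$ and $\hat x$. If $\mathcal L\psi$ exists, then stationarity and the conditional independence give
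$$
\mathbb E[\psi_0\cdot(f_0-f_{-h})]=\mathbb E[(\psi_0-\psi_h)\cdot f_0]=-\int_0^h\mathbb E[\mathcal L\psi_s\cdot f_0]\,ds .
$$
Time shifts are continuous in $L^2$. Dividing by $h$ and letting $h\downarrow0$, we get $\mathbb E[\psi\cdot\dot f]=-\mathbb E[\mathcal L\psi\cdot f]$. Applying this $k$ times yields
$$
\mathbb E[x^{(k)}\cdot e^{(k)}]=(-1)^k\,\mathbb E[\mathcal L^kx^{(k)}\cdot e].
$$
Since $\|x^{(k)}\|=\|\hat x^{(k)}\|$, the left side equals $\frac12\|e^{(k)}\|^2$. Also, $\hat x_0^{(k)}$ is conditionally independent of $x$ given $\mathcal Y_0$, so $\|e^{(k)}\|^2\ge D_k^*$. This proves (4). The last claim follows from Cauchy–Schwarz and Lemma A.1. ∎

*Proof of Theorem 2.* Let $\varepsilon=(\sigma^2/q)^{1/(2n)}$. Choose a polynomial $K$ with $\int_0^1K=1$ and $\int_0^1K(u)u^jdu=0$ for $1\le j\le n-1$. Estimate $x_0$ by
$$
\varepsilon^{-1}\int_{-\varepsilon}^0K(-t/\varepsilon)\,dy_t .
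$$
Since $\|z_t-z_0\|\le C|t|^{1/2}$ for $|t|\le1$, Taylor's formula bounds the error of the signal part by $C\varepsilon^{n-1/2}$ in $L^2$. The noise part has variance $C\sigma^2/\varepsilon$. Hence $D^*\le C\varepsilon^{2n-1}$.

By Theorem 1, it remains to prove that $D^*_{n-1}\ge c\varepsilon$. Consider estimating $z_\varepsilon$ from $\mathcal Y_\varepsilon$, with $\mathcal X_0$ revealed as well. Put
$$
Z_s=(z_{\varepsilon s}-z_0)/\sqrt{q\varepsilon},\qquad0\le s\le1 .
$$
Subtract from the new observations the known Taylor polynomial of $x$ at time $0$, and rescale. They become $(J^{n-1}Z)_s\,ds+dB'_s$, where $J$ denotes integration from $0$ and $B'$ is an independent Brownian motion.

By (F1), the conditional law of $Z$ given $\mathcal X_0\vee\mathcal Y_0$ has mean relative entropy at most $\varepsilon\|\mathcal Lz\|^2/(2q)$ with respect to Wiener measure. By Pinsker's inequality, the experiment is within $o(1)$ in total variation of one in which $Z$ is a Brownian motion independent of the past.

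In that limiting experiment, the posterior of $Z_1$ is Gaussian with a covariance that does not depend on $\sigma$. This covariance is nonzero, because the likelihood is strictly positive. So for some $c_0>0$, every estimator misses $Z_1$ by at least $c_0$ with probability at least $1/2$. In the actual experiment this probability is at least $1/4$ for small $\sigma$. Thus $D^*_{n-1}\ge c_0^2q\varepsilon/4$. ∎

## C The exact Gaussian formula (proof of Thm. 3)

Let $G$ and $H$ be the outer spectral factors of $S$ and $S+\sigma^2$, so that $V=G/H$. Take a stationary perceptual filter. The processes $\dot\nu=H^{-1}\dot y$ and $\dot{\hat w}=G^{-1}\hat x$ are standard white noises. Since the factors are outer, they have the same pasts as $\dot y$ and $\hat x$, respectively [13]. We do not assume that they are jointly Gaussian.

For $f\in L^2(\mathbb R)$, write the orthogonal projection of $\int f\,d\hat w$ onto the linear span of $\nu$ as $\int Mf\,d\nu$. Then $M$ is a real, translation-invariant contraction of $L^2$. By causality, it maps functions supported in $(-\infty,t]$ to functions supported in $(-\infty,t+L]$.

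Causal translation-invariant contractions are exactly the filters whose transfer functions are analytic and bounded by $1$ on the right half-plane [19]. So the projection of $\dot{\hat w}$ is $e^{sL}U\dot\nu$ for some $U\in\mathcal S$. The projection of $\hat x$ is therefore $e^{sL}UV\dot y$.

By causality, $\mathbb E[\hat x_0x_0]=\mathbb E\big[\hat x_0\,\mathbb E[x_0|y]\big]$. Since $(x,y)$ is Gaussian, $\mathbb E[x_0|y]$ lies in the linear span of $\nu$. We may thus replace $\hat x_0$ by its projection, which gives
$$
\mathbb E[\hat x_0x_0]=\langle e^{i\omega L}UVS\rangle .
$$
As $\|\hat x\|^2=\|x\|^2=\langle S\rangle$, the MSE is the expression minimized in (5).

Conversely, take any $U\in\mathcal S$. The filter described in the theorem has latency $L$ and this MSE. Its output is Gaussian with spectral density $|U|^2S+(1-|U|^2)S=S$, so it is perceptual.

By (F4), the maximum of $\operatorname{Re}\langle e^{i\omega L}SVU\rangle$ over the unit ball of $H^\infty$ is attained, and it equals the distance of $e^{i\omega L}SV$ from $H^1$. Replacing $U(s)$ by $\frac12(U(s)+\overline{U(\bar s)})$ preserves the value and places $U$ in $\mathcal S$. ∎

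## D The delay law for Gaussian signals (proof of Thm. 4)

An almost decreasing $S$ that is positive almost everywhere is bounded below on compact sets. For an even $g\ge0$, write
$$
g_A=g\,1_{|\omega|\le A},\qquad g^A=g-g_A .
$$
For $|\omega|<A$ we have $\mathcal Hg^A(i\omega)=\frac{i\omega}\pi\int g^A(u)(u^2-\omega^2)^{-1}du$. Therefore
$$
\mathcal Hg^A(i\omega)=i\omega\,\theta(\omega)\,\mathcal Hg^A(1),\qquad1\le\theta(\omega)\le\frac{1+A^2}{A^2-\omega^2}. \tag{8}
$$
On the imaginary axis, (F4) bounds $\mathcal Hg_A$ in $L^2$ by $\sqrt2\|g_A\|_{L^2}$, and in weak $L^1$ by $C\|g_A\|_{L^1}$. We also use the identity
$$
2(1-\operatorname{Re}F)=|1-F|^2+(1-|F|^2). \tag{9}
$$

### D.1 The lower bound

**Lemma D.1.** *Let $F_j\in\mathcal S$ and $0<\tau_j\to0$ satisfy $|F_j(1)|\le e^{-\tau_j}$. Then*
$$
\liminf_j\ \tau_j^{-2}\cdot2\langle S(1-\operatorname{Re}F_j)\rangle\ \ge\ \langle\omega^2S\rangle .
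$$

*Proof.* Pass to a subsequence that attains the liminf, which we may assume to be finite, and drop the index. Put $p=1-F$ and $g(\omega)=\operatorname{Re}p(i\omega)\ge0$. Since $p$ is bounded and real on the positive axis, $p=\mathcal Hg$.

Fix $A$. As $S$ is bounded below on $[-A,A]$, we have $\|g_A\|_{L^1}=O(\tau^2)$. It follows that $\mathcal Hg_A(i\omega)/\tau\to0$ in measure, and that
$$
\mathcal Hg^A(1)=p(1)-O(\tau^2)\ge\tau-O(\tau^2).
$$
By (8), along a further subsequence, $\liminf|p(i\omega)|/\tau\ge|\omega|$ for almost every $|\omega|<A$. By (9), $2\langle Sg\rangle\ge\langle S|p|^2\rangle$. Apply Fatou's lemma and let $A\to\infty$. ∎

Dominated convergence in (6) gives $\tau\to0$. Every $U\in\mathcal S$ satisfies $|U(1)V(1)|\le e^{-\tau}$. So in the setting of (a), Theorem 3 and Lemma D.1 give $\sqrt{D(0)}\ge\tau\|\dot x\|-o(\tau)$. The bound for all $L$ follows from (3).

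### D.2 The optimal MSE is negligible

**Lemma D.2.** *If $\langle\omega^2S\rangle<\infty$, then $\sigma^2=o(\tau^3)$ and $D^*=o(\tau^2)$.*

*Proof.* Fix $\eta>0$ and let $\Omega=\eta\sigma^{-2/3}$. The set of $\omega\in[\Omega,2\Omega]$ with $S>\sigma^2$ has measure at most
$$
\sigma^{-2}\Omega^{-2}\int_\Omega^\infty\omega^2S\,d\omega=o(\Omega).
$$
On the rest of this interval, $a\ge\frac12\log2$. Thus $\tau\ge c/\Omega$ for small $\sigma$, with $c$ independent of $\eta$. Since $\eta$ is arbitrary, $\delta:=\sigma^2/\tau^3\to0$.

In (F3), the frequencies $|\omega|>1/\tau$ contribute at most $\int_{|\omega|>1/\tau}S=o(\tau^2)$. For $|\omega|\le1/\tau$, use
$$
1+S/\sigma^2\le(\tau\omega)^{-2}\,(1+\tau^2\omega^2S/\sigma^2).
$$
By Jensen's inequality, these frequencies contribute at most
$$
\frac{\sigma^2}\tau\big(4+2\log(1+C/\delta)\big)=\tau^2\delta\big(4+2\log(1+C/\delta)\big)=o(\tau^2).\qquad∎
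$$

### D.3 The upper bound

Take $U=1$ in (5). By (F3) and $u/(1+u)\le\log(1+u)$, we have $\langle S(1-|V|^2)\rangle\le D^*$. Also, $|1-e^{-w}|\le\min(2,|w|)$ when $\operatorname{Re}w\ge0$. By (9), the MSE of this filter, and hence $D(L)$, is at most
$$
\big\langle S\min(4,|h-i\omega L|^2)\big\rangle+D^*. \tag{10}
$$

Since $S$ is almost decreasing, $a(\omega)\le C_0\,a(u)$ for $|u|\ge|\omega|$. Inserting this in (6) gives $a(\omega)\le C\tau(1+|\omega|)$. Split $a$ at $A=2\Omega$, and use (8) together with the $L^2$ bound. We obtain
$$
\int_{-\Omega}^\Omega|h(i\omega)|^2d\omega\le C\tau^2\Omega^3,\qquad\Omega\ge1 . \tag{11}
$$

Now assume $\langle\omega^2S\rangle<\infty$. We claim that
$$
\langle S\,|h-i\omega\tau|^2\rangle=o(\tau^2). \tag{12}
$$
The supremum of $S$ on $[\Omega,2\Omega]$ is at most $C_0$ times its infimum on $[\Omega/2,\Omega]$. Summing (11) over dyadic intervals therefore gives
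$$
\int_{|\omega|>\Omega}S\,|h/\tau-i\omega|^2d\omega\le C\int_{|\omega|>\Omega/2}\omega^2S\,d\omega .
$$
The right side is small for large $\Omega$, uniformly in $\sigma$.

Next fix $\Omega$ and $A\ge2\Omega$. By Lemma D.2, $\sup a_A=O(\sigma^2)=o(\tau)$. So $\mathcal Ha_A=o(\tau)$ in $L^2$, and $\mathcal Ha^A(1)=\tau-o(\tau)$. By (8),
$$
\limsup_{\sigma\to0}\|h/\tau-i\omega\|_{L^2[-\Omega,\Omega]}\le C_\Omega A^{-2}.
$$
Since $A$ is arbitrary and $S$ is bounded, (12) follows.

For $L\le\tau$, the bounds (10) and (12) and Lemma D.2 give $\sqrt{D(L)}\le(\tau-L)\|\dot x\|+o(\tau)$. For $L>\tau$ we have $D(L)\le D(\tau)$. The case $L=\tau$ of (10) also shows that $\|(V\dot y)_{t+\tau}-x_t\|=o(\tau)$. This proves (a).

### D.4 Power-law spectra

Let $\varepsilon=\sigma^{1/n}$. Substituting $\omega=u/\varepsilon$ in (6) and (F3) gives $\tau\asymp\varepsilon$ and $D^*\asymp\varepsilon^{2n-1}$. The asymptotic formula for $\tau$ follows by dominated convergence from
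$$
\int_0^\infty u^{-2}\log(1+u^{2n})\,du=\pi/\sin\tfrac\pi{2n}.
$$

By (10) and (11),
$$
D(0)\le D^*+C\sum_{\Omega=1,2,4,\dots}\Omega^{-2n}\min(\Omega,\varepsilon^2\Omega^3).
$$
This gives all three upper bounds in (b). The lower bound follows from $D(0)\ge D^*$ when $n<3/2$, and from (a) when $n>3/2$.

It remains to treat $n=3/2$. Let $p=1-UV$ for an optimal $U$, and let $1\le\Omega\le1/\varepsilon$. Since $a\ge c$ on $|\omega|\ge1/\varepsilon$, we have $h(\Omega)\ge c\varepsilon\Omega$. Hence $p(\Omega)\ge1-e^{-h(\Omega)}\ge c\varepsilon\Omega$.

As $\operatorname{Re}p>0$, the harmonic function $\operatorname{Re}p^{-1/2}$ is at least $|p|^{-1/2}/\sqrt2$. A positive harmonic function dominates the Poisson integral of its boundary values. Evaluating at $s=\Omega$ gives
$$
\frac1{2\Omega}\int_{-\Omega}^\Omega|p(i\omega)|^{-1/2}d\omega\le C\,p(\Omega)^{-1/2}.
$$
By Jensen's inequality, $\int_{-\Omega}^\Omega|p|^2\ge c\,\Omega\,p(\Omega)^2\ge c\varepsilon^2\Omega^3$. Finally, $S\ge c\sum_\Omega\Omega^{-3}1_{|\omega|\le\Omega}$, where the sum runs over dyadic $\Omega\ge1$. Therefore
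$$
D(0)\ge\langle S|p|^2\rangle\ge c\,\varepsilon^2\log(1/\varepsilon).\qquad∎
$$

## E Real-time compression (proof of Thm. 5)

Repeat the argument of App. C with the white noise $G^{-1}x$ in place of $\dot\nu$. The projection of $\hat x$ onto the linear span of $x$ is $Fx$ for some $F\in\mathcal S$, and the MSE is $2\langle S(1-\operatorname{Re}F)\rangle$. Put $\rho=|F(i\omega)|^2$. The residual $\hat x-Fx$ has spectral density $N=S(1-\rho)$.

Sample $\hat x$ at $m$ times with spacing $\delta$. The samples are Gaussian. Their conditional differential entropy given $x$ is at most the entropy of a Gaussian vector with the covariance of the sampled residual. So their mutual information with $x$ is at least half the logarithm of the ratio of the two covariance determinants.

By Szegő's theorem, the normalized log-determinant of a Toeplitz covariance matrix converges to the mean logarithm of its spectral density. Letting $m\to\infty$, we get
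$$
R\ge\frac1{4\pi}\int_{-\pi/\delta}^{\pi/\delta}\log\frac{S_\delta}{N_\delta}\,d\omega,
$$
where $S_\delta\ge N_\delta$ are the $2\pi/\delta$-periodizations of $S$ and $N$. As $\delta\to0$, they converge locally in $L^1$ to $S$ and $N$. Fatou's lemma then yields $2R\ge\langle-\log(1-\rho)\rangle$.

Let $w=1/(1+\omega^2)$. Since $\log|F|$ is subharmonic and bounded above, $-\log|F(1)|\ge\langle-w\log\rho\rangle$. For $\mu>0$, the expression $-w\log\rho-\mu\log(1-\rho)$ is smallest at $\rho=w/(w+\mu)$. Hence
$$
\begin{aligned}
-\log|F(1)|+2\mu R&\ge\big\langle w\log(1+\mu/w)+\mu\log(1+w/\mu)\big\rangle\\
&=\log(\sqrt{1+\mu}+\sqrt\mu)+\sqrt{\mu^2+\mu}-\mu\\
&=2\sqrt\mu-O(\mu).
\end{aligned}
$$
Taking $\mu=1/(4R^2)$ gives $-\log|F(1)|\ge1/(2R)-O(R^{-2})$. Lemma D.1 completes the proof. ∎

## F The delay law for Langevin systems (proof of Thm. 6)

For a process on $[0,\infty)$, write
$$
[\psi]_T^2=\frac1T\int_0^T\|\psi_t\|^2dt,\qquad[\psi]=\limsup_{T\to\infty}\,[\psi]_T .
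$$
The *gain* of a stable linear time-invariant system is the supremum of the modulus of its transfer function on the imaginary axis. By Plancherel's theorem and causality, the zero-state response satisfies $[\text{output}]_T\le\text{gain}\cdot[\text{input}]_T$. Initial conditions contribute $O(T^{-1/2})$. All processes below have finite $[\cdot]_T$, so a feedback term with gain below $1$ can be absorbed before we let $T\to\infty$.

### F.1 Comparison with a linear filter

Put $K_1=\sqrt q\,\tau$ and $K_2=\sqrt q\,(1-\gamma\tau)$. Starting from zero, define an observer by
$$
d\xi=\frac{dy-\tilde x\,dt}\sigma,\qquad d\tilde x=\tilde v\,dt+K_1d\xi,\qquad d\tilde v=-(\nabla\Phi(\tilde x)+\gamma\tilde v)\,dt+K_2d\xi .
$$
These equations can be solved pathwise from either $y$ or $\xi$. So both generate the same filtration $(\mathcal F_t)_{t\ge0}$.

The error $\zeta=(x-\tilde x,\,v-\tilde v)$ satisfies
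$$
\begin{aligned}
d\zeta_1&=\zeta_2\,dt-K_1d\xi,\\
d\zeta_2&=(r-\gamma\zeta_2)\,dt+\sqrt q\,dW-K_2d\xi,\\
d\xi&=\sigma^{-1}\zeta_1\,dt+dB,
\end{aligned} \tag{13}
$$
where $r=\nabla\Phi(\tilde x)-\nabla\Phi(x)$ and $|r|\le\Lambda|\zeta_1|$. Define
$$
u_t=\sigma^{-1}\mathbb E[\zeta_1(t)|\mathcal F_t],\qquad m_t=\mathbb E[\zeta_2(t)|\mathcal F_t].
$$
Then $d\xi=d\nu+u\,dt$, where $\nu$ is the innovation of Algorithm 1. By (F2), $\nu$ is an $(\mathcal F_t)$-Brownian motion.

**Lemma F.1.** *We have $[\zeta_1]+[u]=O(\tau^{3/2})$, $D^*\sim dq\tau^3/2$, and $D_1^*=dq\tau+O(\tau^2)$.*

*Proof.* Let $\zeta^0$ solve (13) with $r=0$ and the same initial condition. Using $\beta\tau=\alpha-\gamma$, one finds that this linear system has characteristic polynomial $\Pi(s)=s^2+\alpha s+\beta$ in each coordinate. Set
$$
P_{11}=\sigma K_1,\qquad P_{12}=\sigma K_2,\qquad P_{22}=q\tau(1-\gamma\tau/2).
$$
Direct substitution verifies the Riccati equations
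$$
2P_{12}=K_1^2,\qquad P_{22}-\gamma P_{12}=K_1K_2,\qquad q-2\gamma P_{22}=K_2^2 .
$$
Thus the linear system is the error equation of a steady-state Kalman–Bucy filter, with covariance $P\succ0$ in each coordinate. In particular, $\|\zeta^0_i(t)\|^2\to dP_{ii}$ as $t\to\infty$. Note that $P_{11}\sim q\tau^3/2$.

The transfer functions from $r$ to $\zeta_1$ and $\zeta_2$ are $1/\Pi$ and $(s+\alpha-\gamma)/\Pi$. Since $|\Pi(i\omega)|^2=\omega^4+\gamma^2\omega^2+\beta^2$, their gains are $O(\tau^2)$ and $O(\tau)$. Together with $|r|\le\Lambda|\zeta_1|$, this gives
$$
[\zeta_1]+[r]=O(\tau^{3/2}),\qquad[\zeta_1-\zeta_1^0]=O(\tau^{7/2}),\qquad[\zeta_2-\zeta^0_2]=O(\tau^{5/2}). \tag{14}
$$

We next bound $u$. By (13), the path of $\xi$ on $[0,T]$ is a fixed linear function of the triple
$$
\Big(\zeta(0),\ \ W+q^{-1/2}\!\int r\,dt,\ \ B\Big).
$$
Consider the reference law under which this triple consists of an $\mathcal N(0,P\otimes I_d)$ vector and two Brownian motions, all independent. Under that law $\xi$ is the Kalman–Bucy innovation, and hence a Brownian motion.

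The actual law of $\zeta(0)=(x_0,v_0)$ has finite relative entropy $c_\sigma$ with respect to $\mathcal N(0,P\otimes I_d)$, because $\Phi$ grows at most quadratically. By (F2), data processing and (F1),
$$
\frac12\,\mathbb E\int_0^T|u|^2dt\ \le\ c_\sigma+\frac1{2q}\,\mathbb E\int_0^T|r|^2dt .
$$
Dividing by $T$ and letting $T\to\infty$ gives $[u]=O(\tau^{3/2})$.

To bound $m$, substitute $d\xi=d\nu+u\,dt$ in the first two equations of (13). Solve them over $[t,t+1]$ and condition on $\mathcal F_t$. The integrals against $dW$ and $d\nu$ vanish, leaving
$$
\sigma\,\mathbb E[u_{t+1}|\mathcal F_t]=\sigma u_t+\frac{1-e^{-\gamma}}\gamma\,m_t+\int_0^1\mathbb E\big[b_1(s)r_{t+s}+b_2(s)u_{t+s}\,\big|\,\mathcal F_t\big]\,ds .
$$
Here $b_1,b_2$ are deterministic and bounded uniformly in small $\sigma$. Thus $[m]\le C([u]+[r])=O(\tau^{3/2})$.

The least MSEs for $x_t$ and $v_t$ given $\mathcal F_t$ are
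$$
\|\zeta_1(t)\|^2-\sigma^2\|u_t\|^2\qquad\text{and}\qquad\|\zeta_2(t)\|^2-\|m_t\|^2 .
$$
By stationarity and martingale convergence, they tend to $D^*$ and $D_1^*$ as $t\to\infty$. Averaging over time and using (14), we obtain $D^*\sim dP_{11}$ and $D_1^*=dP_{22}+O(\tau^3)$. ∎

### F.2 The lower bound

Take a stationary perceptual filter with $L=0$. Since $\mathcal Lv=-\nabla\Phi(x)-\gamma v$, Theorem 1 with $k=1$ gives
$$
D_1^*\le2\gamma\,\mathbb E[v\cdot e]+2\,\mathbb E[\nabla\Phi(x)\cdot e].
$$
By Taylor's formula, $\nabla\Phi(x)\cdot e\le\Phi(x)-\Phi(\hat x)+\frac\Lambda2|e|^2$. The perceptual constraint gives $\mathbb E\Phi(x)=\mathbb E\Phi(\hat x)$. Hence
$$
D_1^*\le2\gamma\|v\|\,\|e\|+\Lambda\|e\|^2 .
$$
By Lemma F.1, $D_1^*=2\gamma\|v\|^2\tau+O(\tau^2)$. If $\|e\|\le\tau\|v\|$, the term $\Lambda\|e\|^2$ is $O(\tau^2)$. So in all cases $\|e\|\ge\tau\|v\|-O(\tau^2)$. The bound for all $L$ follows from (3).

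### F.3 The upper bound

Let $(\hat x,\hat v)$ be the process of Algorithm 1. Since $\nu$ is a Brownian motion independent of the initial state, this process has the law of $(x,v)$. The output is therefore a perceptual filter with latency $L$.

Advance this process by one Euler step of length $\tau$:
$$
x^\circ=\hat x+\tau\hat v,\qquad v^\circ=\hat v-\tau(\nabla\Phi(\hat x)+\gamma\hat v).
$$
Differentiating, we find
$$
dx^\circ=v^\circ dt+K_1d\nu,\qquad dv^\circ=(r^\circ-\nabla\Phi(x^\circ)-\gamma v^\circ)\,dt+K_2d\nu,
$$
where $r^\circ=\nabla\Phi(\hat x+\tau\hat v)-\nabla\Phi(\hat x)-\tau\nabla^2\Phi(\hat x)\hat v$. The Hessian is Lipschitz and $\hat v_t$ is Gaussian, so $[r^\circ]=O(\tau^2)$.

The noise coefficients here are exactly those of the observer. The difference $\delta=(\tilde x-x^\circ,\,\tilde v-v^\circ)$ therefore solves an ordinary differential equation:
$$
\dot\delta_1=\delta_2+K_1u,\qquad\dot\delta_2=-k\delta_1-\gamma\delta_2-\Delta+K_2u-r^\circ .
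$$
Here $k=\frac12(\Lambda+\lambda)$ and $\Delta=\nabla\Phi(\tilde x)-\nabla\Phi(x^\circ)-k\delta_1$, so that $|\Delta|\le\frac12(\Lambda-\lambda)|\delta_1|$.

The transfer function from $\Delta$ to $\delta_1$ is $-1/(s^2+\gamma s+k)$. Moreover,
$$
|k-\omega^2+i\gamma\omega|^2-\tfrac14(\Lambda-\lambda)^2=(\omega^2-\sqrt{\lambda\Lambda})^2+\big(\gamma^2-(\sqrt\Lambda-\sqrt\lambda)^2\big)\omega^2,
$$
and the right side is bounded below by a positive constant. The feedback through $\Delta$ thus has gain below $1$, independently of $\sigma$. It follows that
$$
[\delta_1]\le C([u]+[r^\circ])=O(\tau^{3/2}).
$$

Finally, $x-\hat x=\tau\hat v+\zeta_1+\delta_1$. With $\ell=\min(L,\tau)$, we also have $\|\hat x_{t+\ell}-\hat x_t-\ell\hat v_t\|=O(\tau^{3/2})$. Hence
$$
[x-\hat x_{\cdot+\ell}]\le(\tau-L)_+\|v\|+O(\tau^{3/2}).
$$
The last two assertions of Theorem 6 follow from $\|v\|^2=dq/(2\gamma)$ and $D^*\sim dq\tau^3/2$. ∎
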